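\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Which Market Cycles Can Be Traded Away?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the market model of Hasanhodzic, Lo, and Viola, a memory-$m$ strategy sees the last $m$ returns and moves the next one by at most one unit. We ask whether many low-memory strategies, trading one after another, can do the work of a high-memory one. We show that (1) a deterministic cycle of integer returns with least period $p$ can be traded away by memory-$m$ strategies if and only if no prime factor of $p$ exceeds $3^m$. More generally, we determine which deterministic patterns can be evolved into which, and show that for bounded returns the worst-case number of evolutions is $\Theta(\lceil p/m\rceil)$. In contrast, (2) in every non-deterministic market of the model with finitely many possible returns, memory-$1$ strategies can reproduce the impact of any strategy up to an arbitrarily small expected error. The impossibility results cover all strategies, including optimal ones. The constructions use coordinated strategies, which need not be individually profitable.
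\end{abstract}

\section{Introduction}

The usual argument for market efficiency is that predictable patterns destroy themselves. Traders notice a pattern, their orders push against it, and after enough trading nothing is left to predict (Samuelson, 1965; Fama, 1970). The argument does not seem to require that any one trader understand the whole pattern. Each leaves a trace in prices, and the next can build on that trace.

Hasanhodzic, Lo, and Viola (2009), henceforth HLV, gave a model in which this can be examined. They measure efficiency against strategies with bounded memory, and they let each strategy alter the returns faced by its successors. For a single strategy, memory matters: they exhibit markets where memory $m+1$ earns a profit and memory $m$ does not. They also show that optimal low-memory strategies can inflate a pattern into a bubble. These results leave open whether the limitations of a low-memory trader persist when arbitrarily many such traders act in turn.

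\subsection{Our Contribution}

We show that a succession of low-memory traders can use the returns themselves as storage, and can thereby do almost anything. On deterministic patterns, low memory imposes exactly one restriction on what can eventually be reached, and it is arithmetic.

\paragraph{The model and our results:}
Daily returns repeat a pattern such as $[1,0,0,0]$. A memory-$m$ strategy maps the previous $m$ returns to an order in $\{-1,0,1\}$. It \emph{evolves} the market by subtracting its order from each day's return. The next strategy then trades on the evolved market. For instance, three memory-$1$ strategies carry out
\[
[1,0,0,0]\ \to\ [1,-1,0,0]\ \to\ [1,0,1,0]\ \to\ [0,0,0,0].
\]
The first buys after a $1$, the second sells after a nonzero return, and the third buys after a $0$. The final market is \emph{fully efficient}: no strategy of any memory can profit from it. It turns out that no sequence of memory-$1$ strategies does the same for $[1,0,0,0,0]$.

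Our question is: \textbf{when can repeated trading substitute for memory?} We give three answers.

\begin{enumerate}
\item \emph{Large primes cannot be traded away.} In any market of the model, random or not, memory-$m$ strategies cannot remove from the period a prime factor larger than $3^m$ (Theorem~\ref{t-obstruction}).

\item \emph{For deterministic patterns there is no other obstacle.} Memory-$m$ strategies can evolve an integer pattern of least period $p$ into one of least period $q$ if and only if $q$ divides $p$ and no prime factor of $p/q$ exceeds $3^m$. When this is possible and the returns are bounded by a constant, $O(\lceil p/m\rceil)$ evolutions suffice, and this is tight in the worst case (Theorem~\ref{t-main}).

\item \emph{With randomness and a small error, memory $1$ is enough.} If the market is not deterministic and has finitely many possible returns, memory-$1$ strategies can reproduce the impact of any strategy with expected error at most $\varepsilon$ per day, for every $\varepsilon>0$ (Theorem~\ref{t-approx}).
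\end{enumerate}

Thus the memory needed to erase an integer cycle depends only on the largest prime factor of its period. Memory $1$ can erase every $256$-day cycle. A $252$-day cycle needs memory $2$, and a $251$-day cycle needs memory $6$. The criterion is unchanged by small independent noise (Corollary~\ref{c-efficient}).

We stress that we allow arbitrary strategies, as HLV's definition of evolution does. So (1) applies in particular to optimal strategies, however ties are broken. The strategies in (2) and (3) are chosen together, with knowledge of the market's distribution, and some of them may lose money.

\subsection{More related work}

The closest work is HLV. In their conclusion they ask how many evolutions separate two patterns, and how that number depends on memory. Theorem~\ref{t-main} answers this in the worst case, for arbitrary strategies and bounded deterministic patterns. We know of no earlier work on whether the number is finite at all. Farmer (2002) studies how trading erodes an isolated pattern in a different model. Maymin (2011) and Weinberger (2026) relate efficiency to complexity classes and to the Chomsky hierarchy, respectively.

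An evolution is a cellular automaton that is permutive in its last coordinate. The bound on preimages in Claim~\ref{c-fibres} is the classical one for such maps (Hedlund, 1969). Compositions of restricted cellular automata over a finite alphabet are studied by Salo (2012), for idempotent automata, and by Castillo-Ramirez and Gadouleau (2016), who show that automata with small memory sets do not generate all automata over a finite group. An older arithmetic criterion occurs in Ducci's game, where repeatedly taking absolute differences sends every cyclic integer sequence of length $p$ to zero exactly when $p$ is a power of two (Ciamberlini and Marengoni, 1937).

Our constructions borrow the use of markers from symbolic dynamics (Krieger, 1982), and the idea of erasing scratch work by running it backwards from Bennett (1973). The difficulty specific to this model is that a strategy cannot see the return it changes and can change it by only one unit. Information being written is therefore easily confused with the data underneath it.

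\paragraph{Organization.}
Section~\ref{s-obstruction} defines the model and proves the obstruction. Section~\ref{s-exact} treats exact evolution, and Section~\ref{s-approx} treats approximate evolution. Section~\ref{s-conclusion} lists open questions.

\section{An arithmetic obstruction to market efficiency}\label{s-obstruction}

HLV obtain a market by repeating a pattern $[X_1,\ldots,X_p]$ of random variables independently. Trading can make neighboring repetitions dependent, so we use a slightly larger class that is closed under trading.

\begin{definition}[Market]
A \emph{market} is a random sequence $X=(X_t)_{t\in\Z}$ of real returns with two properties. First, its law is invariant under the shift by some $p\ge1$; the least such $p$ is its \emph{period}. Second, it is \emph{finitely dependent}: for some $r$ and all $t$, $(X_u)_{u\le t}$ is independent of $(X_u)_{u>t+r}$.
\end{definition}

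A deterministic market is just a periodic sequence, which we call a \emph{pattern}. Throughout, $m\ge 1$, and the \emph{window} of day $t$ in a sequence $x$ is $(x_{t-m},\ldots,x_{t-1})$.

\begin{definition}[Evolution]
A \emph{memory-$m$ strategy} is a Borel map $s:\R^m\to\{-1,0,1\}$. It \emph{evolves} a sequence $x$ into $T_sx$, where
\[
(T_sx)_t=x_t-s(x_{t-m},\ldots,x_{t-1}).
\]
Memory-$m$ strategies \emph{can evolve} $X$ into $Y$ if $Y=T_{s_R}\cdots T_{s_1}X$ for some memory-$m$ strategies $s_1,\ldots,s_R$.
\end{definition}

On deterministic patterns this is exactly HLV's definition. On random ones it applies their rule to the whole market, without redrawing the repetitions independently after each evolution.

\begin{definition}[Full efficiency]
The \emph{gain} of $s$ over a market $X$ of period $p$ is $\sum_{t=1}^p E[\sign(s(X_{t-m},\ldots,X_{t-1})\cdot X_t)]$. The market is \emph{fully efficient} if no strategy of any memory has positive gain.
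\end{definition}

An integer is \emph{$B$-smooth} if it has no prime factor larger than $B$. The obstruction comes from the fact that one evolution can forget only a bounded amount of information about the entire sequence.

\begin{claim}\label{c-fibres}
If $s$ has memory $m$, then every $y\in\R^{\Z}$ has at most $3^m$ preimages under $T_s$.
\end{claim}

\begin{proof}
A preimage satisfies $x_t=y_t+s(x_{t-m},\ldots,x_{t-1})$. So two preimages with the same window at day $t$ agree on all days from $t$ on. Given finitely many distinct preimages, choose $t$ so early that any two of them differ on some later day. Their windows at $t$ are then distinct. Each of these windows is the window of $y$ plus a vector in $\{-1,0,1\}^m$.
\end{proof}

\begin{theorem}\label{t-obstruction}
If memory-$m$ strategies evolve a market of period $p$ into a market of period $q$, then $q$ divides $p$ and $p/q$ is $3^m$-smooth.
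\end{theorem}

\begin{proof}
It suffices to show that for a single evolution $Y=T_sX$ we have $q\mid p$ and $p/q\le3^m$. The map $T_s$ commutes with shifts, so $q\mid p$.

For $0\le j<p/q$, let $\mu_j$ be the law of $X$ shifted by $jq$. These laws are distinct, and $T_s$ sends each of them to the law $\nu$ of $Y$. In the deterministic case we already have $p/q$ preimages of $Y$, and Claim~\ref{c-fibres} finishes the proof.

In general, finite dependence makes each $\mu_j$ ergodic under the shift by $p$. Distinct ergodic measures are mutually singular, so there are disjoint Borel sets $B_j$ with $\mu_j(B_j)=1$. Each image $T_sB_j$ is analytic, hence $\nu$-measurable, and $\nu(T_sB_j)\ge\mu_j(B_j)=1$. Some $y$ therefore lies in all these images. It has at least $p/q$ preimages, and Claim~\ref{c-fibres} applies again.
\end{proof}

\section{Market evolution by many strategies}\label{s-exact}

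In this section we prove the converse of Theorem~\ref{t-obstruction} for deterministic patterns.

\begin{theorem}\label{t-main}
Let $x$ and $y$ be deterministic patterns of periods $p$ and $q$, with returns in $[-K,K]$ for an integer $K\ge1$. Memory-$m$ strategies can evolve $x$ into $y$ if and only if
\begin{itemize}
\item $x_t-y_t$ is an integer for every $t$, and
\item $q$ divides $p$ and $p/q$ is $3^m$-smooth.
\end{itemize}
In that case $O(K\lceil p/m\rceil)$ evolutions suffice, with an absolute implied constant. On the other hand, evolving the pattern $[1,0,\ldots,0]$ of length $p\ge2$ into $[0]$ takes at least $(p-1)/m$ evolutions.
\end{theorem}

The proof has two parts. We first show that a pattern can be turned into any other of the same period and with the same fractional parts. We then exhibit one pattern whose period can be divided by a given small prime.

\subsection{Low-memory strategies rewrite a cycle}

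Call a set $U$ of days \emph{visible} in a sequence $z$ if the window of $t$ in $z$ determines whether $t\in U$. We will often use the following observation:
\begin{equation}\label{e-two}
\text{if $U$ is visible in $z$, then two evolutions take $z$ to $z\pm2\cdot\one_U$.}
\end{equation}
Indeed, the first adds $\pm(2\cdot\one_U-1)$ and the second adds the constant $\pm1$. This move preserves the \emph{residue} $z_t\bmod2\in[0,2)$ of every return.

Informally, the next proof writes labels on top of the returns, until every window contains a label that occurs only once per period. While a label is being changed, only the residue of the return beneath it can be read. The proof is arranged so that nothing more is needed.

\begin{claim}\label{c-rewrite}
Let $x$ and $y$ be patterns of the same period $p$, with returns in $[-K,K]$ and with $x-y$ integer-valued. Then $O(K\lceil p/m\rceil)$ memory-$m$ strategies can evolve $x$ into $y$.
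\end{claim}

\begin{proof}
For $p=1$, constant strategies suffice. So let $p\ge2$, and assume without loss of generality that $m\le p$. Index days by $\Z_p$, and put $n=\lceil p/m\rceil$ and $C=2K+2$.

Call a sequence of evolutions \emph{reversible} if its effect on the pattern at hand can be undone by equally many evolutions. Such a sequence preserves the period, since each of the two periods divides the other. We will give a reversible sequence of length $O(Cn)$ from $x$ to a pattern that depends only on $p$, $m$, $K$ and the fractional parts of $x$. Doing the same for $y$ and reversing it proves the claim.

\medskip\noindent\emph{Preparation.}
Add $K$ to every return. If all residues are now equal, choose a value $v$ that occurs, and add $1$ on the days that follow a return of $v$. This is reversible: distinct values differed by at least $2$, so afterwards these are exactly the days that follow $v$ or $v+1$. Since $p\ge2$, some but not all days were changed. We may thus assume that $0\le x_t<C$ and that the residues of $x$ are not all equal.

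\medskip\noindent\emph{Labels.}
We pass through patterns $z=x+Ch$, where $h_t$ is a nonnegative integer, the \emph{label} of day $t$. A \emph{class} is the set of all days with a given label. For a class $A$, the \emph{$A$-view} of a day $u$ is
\[
(h_u,\ x_u)\quad\text{if }u\notin A,\qquad\qquad (h_u,\ x_u\bmod2)\quad\text{if }u\in A.
\]
The \emph{$A$-window} of $t$ lists the $A$-views of days $t-m,\ldots,t-1$. We start with $h=0$ and maintain the following invariant:
\begin{equation}\label{e-inv}
\text{for every class $A$, the $A$-window of $t$ determines whether $t\in A$.}
\end{equation}

\medskip\noindent\emph{Splitting at a day $t$.}
Let $A$ be the class of $t$, and $a$ its label. Let $U$ be the set of days with the same $A$-window as $t$. By \eqref{e-inv}, $t\in U\subseteq A$. Put $V=\{u:h_u>a\}$. The \emph{split at $t$} replaces $h$ by $h+\one_V+\one_U$. It divides $A$ into $U$ and $A\setminus U$, leaves the other classes intact, and raises the largest label by at most one.

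The invariant survives. Each new class $B'$ lies in an old class $B$. Membership in $B'$ is determined by the old $B$-window, by \eqref{e-inv} and the definition of $U$. The old $B$-window is in turn determined by the new $B'$-window, because new labels determine old labels and $B'\subseteq B$.

A split can be carried out reversibly in $2C$ evolutions. Consider first the patterns $z+2i\one_V$ for $0\le i\le C/2$. In each of them, a day $u$ lies in $V$ exactly when its value is at least $C(a+1)$, so its value reveals $h_u$ and $x_u$. As $V$ is a union of classes, it is visible by \eqref{e-inv}.

Consider next the patterns $z+C\one_V+2i\one_U$ for $0\le i\le C/2$. In each of them, a day $u$ lies in $A$ exactly when its value is in $[Ca,C(a+2))$. Such a value has the residue of $x_u$, and any other value reveals $h_u$ and $x_u$. So the window determines the $A$-window, and $U$ is visible. By \eqref{e-two}, we can move through both lists of patterns in either direction.

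\medskip\noindent\emph{Isolating one day.}
After a split at $t$, let $D=U-t\subseteq\Z_p$. Note that $0\in D$. We use two facts.
\begin{enumerate}
\item[(a)] If the next split is at one of $t,t+1,\ldots,t+m$, then its set $D'$ is contained in $D$. For a second split at $t$, this holds because the class of $t$ can only shrink. Otherwise $t$ is one of the $m$ days preceding the new split, so each $\delta\in D'$ satisfies $h_{t+\delta}=h_t$, that is, $t+\delta\in U$.
\item[(b)] Suppose the split at $t$ divides the class $A$, and let $u\in[t-m,t-1]$ and $\delta\in D$. Then $x_{u+\delta}$ and $x_u$ have the same residue. If $u\notin A$, then $x_{u+\delta}=x_u$, and we say that the split \emph{checks} $u$. This is immediate from the definition of $U$.
\end{enumerate}
All our splits will be spaced as in (a), so $D$ only shrinks.

Split first at a day $t_0$ such that $x_{t_0-1}$ and $x_{t_0}$ have different residues. By (b), $1\notin D$ from then on. Next, for $t=t_0+m,t_0+2m,\ldots,t_0+nm$ in turn, split at $t$, again at $t$, and then at $t+1$.

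Let $A$ be the class of $t$ after the first of these three splits. Since $1\notin D$, we have $t+1\notin A$. The second split checks every day of $[t-m,t-1]$ outside $A$. The third divides a class disjoint from $A$, so it checks every day of $[t-m+1,t]$ inside $A$, including $t$. Together they check all of $[t-m+1,t]$.

These intervals cover $\Z_p$. Hence each $\delta$ in the final $D$ satisfies $x_{u+\delta}=x_u$ for all $u$. Since $x$ has period $p$, we get $D=\{0\}$.

\medskip\noindent\emph{Isolating a day in every window.}
Let $S=\{0,m,\ldots,(n-1)m\}\subseteq\Z_p$. Any $m$ consecutive days meet $S$. Split at the days of $S$ in cyclic order, beginning within $m$ days after the last split. By (a), each day of $S$ becomes a class by itself.

We have made $4n+1$ splits in total. So all values lie in $[0,L)$, where $L=C(4n+2)$, and
\begin{equation}\label{e-unique}
\text{the value on each day of $S$ has an integer part shared by no other day.}
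\end{equation}

\medskip\noindent\emph{Reaching a canonical pattern.}
Under \eqref{e-unique} the $p$ windows are distinct. Adding any vector in $\{-1,0,1\}^p$ is then an evolution, and it is reversible if \eqref{e-unique} still holds afterwards. In particular, in one reversible evolution we may apply to the integer parts any product of disjoint transpositions $(v\ \ v+1)$ of $\{0,\ldots,L-1\}$.

Every permutation of $\{0,\ldots,L-1\}$ is a composition of $L$ such products, by odd-even transposition sort (Knuth, 1998, \S5.3.4). We use this to give day $jm$ the integer part $L-1-j$, for $0\le j<n$. All other days then have integer parts below $L-n$. We lower these to $0$ in at most $L$ further evolutions, which preserve \eqref{e-unique}.

Fractional parts never changed, so the resulting pattern is as required. The total number of evolutions is $O(Cn)$.
\end{proof}

\subsection{Low-memory strategies shorten a cycle}

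We use a theorem of Lempel (1971): for every alphabet of size $a\ge2$, every $k\ge1$, and every $1\le\ell\le a^k$, there is a cyclic word of length $\ell$ whose $\ell$ subwords of length $k$ are distinct.

\begin{claim}\label{c-shorten}
Let $\ell\le3^m$ be prime and let $d\ge1$. Put $b_t=3$ if $d\mid t$, and $b_t=0$ otherwise. There is an integer pattern $z$ of period $\ell d$, with returns in $[-1,4]$, that one memory-$m$ strategy evolves into $b$.
\end{claim}

\begin{proof}
Let $k$ be least with $3^k\ge\ell$. Then $1\le k\le m$ and $k<\ell$. Take Lempel's word of length $\ell$ over $\{-1,0,1\}$. Let $w_i$, for $i\in\Z_\ell$, be its consecutive subwords of length $k$, and let $\phi(w_i)$ be the letter that follows $w_i$.

We take $z=b+e$ with $e_t\in\{-1,0,1\}$. The value $z_t$ reveals both $b_t$ and $e_t$. We need $e_t$ to be a function of the previous $k$ values of $z$, and we need $z$ to have period $\ell d$.

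If $\ell\nmid d$, let $e$ repeat Lempel's word. Then $e_t=\phi(e_{t-k},\ldots,e_{t-1})$, and the period of $z$ is the least common multiple of $\ell$ and $d$, which is $\ell d$.

If $\ell\mid d$, then $d>k$. Start from $(e_{1-k},\ldots,e_0)=w_0$, and for $t\ge1$ set
\[
e_t=\begin{cases}
e_{t-k}&\text{if }t\bmod d\in\{1,\ldots,k\},\\
\phi(e_{t-k},\ldots,e_{t-1})&\text{otherwise.}
\end{cases}
\]
The first case applies exactly when one of $b_{t-k},\ldots,b_{t-1}$ is nonzero, so the rule depends only on the previous $k$ values of $z$.

Suppose the $k$ letters ending at a multiple of $d$ form $w_i$. The next $k$ steps copy $w_i$, and the remaining $d-k$ steps advance it to $w_{i+d-k}=w_{i-k}$. So the rule is well defined, and the $k$ letters ending at day $jd$ form $w_{-jk}$. As $\ell$ is prime and $0<k<\ell$, this equals $w_0$ exactly when $\ell\mid j$. Hence $e$ repeats after $\ell d$ days, and we extend it periodically to $\Z$. A shift preserving $z$ preserves $b$, so it has the form $jd$. It also preserves $e$, so $\ell\mid j$.
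\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
\emph{Necessity.} Evolutions change returns by integers, and Theorem~\ref{t-obstruction} gives the condition on periods.

\medskip\noindent\emph{Sufficiency.}
Let $\theta$ be the common sequence of fractional parts of $x$ and $y$. Its period divides $q$. We keep the current period $p'$ a multiple of $q$ and a divisor of $p$.

While $p'>\max(q,m)$, choose a prime $\ell$ dividing $p'/q$, put $d=p'/\ell$, and take $z$ and $b$ from Claim~\ref{c-shorten}. The patterns $\theta+z$ and $\theta+b$ have periods $p'$ and $d$. Evolve the current pattern into $\theta+z$ by Claim~\ref{c-rewrite}. Then apply the strategy of Claim~\ref{c-shorten} to the integer parts, reaching $\theta+b$. This costs $O(Kp'/m)$ evolutions and at least halves $p'$. So all these rounds together cost $O(Kp/m)$.

If now $p'=q$, one more use of Claim~\ref{c-rewrite} reaches $y$. Otherwise $p'\le m$. Choose a day $u$ on which $y$ is largest, and let $y'=y+\one_{u+p'\Z}$. The maximum of $y'$ is attained exactly on $u+p'\Z$, so $y'$ has period $p'$, and Claim~\ref{c-rewrite} reaches it. The strategy that outputs $1$ if the return $p'$ days ago equals this maximum, and $0$ otherwise, evolves $y'$ into $y$.

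\medskip\noindent\emph{The lower bound.}
The combined effect of $R$ evolutions is to subtract from each return a fixed function of the previous $Rm$ original returns. In $[1,0,\ldots,0]$, the day with return $1$ and the day before it are both preceded by $p-2$ zeros. If $Rm\le p-2$, their returns still differ by $1$ at the end.
\end{proof}

\subsection{Noisy cycles and simultaneous traders}

We now draw the consequence for efficiency. The deterministic case is $\xi=0$.

\begin{corollary}\label{c-efficient}
Let $X_t=c_t+\xi_t$, where $c$ is an integer pattern of period $p$ and the $\xi_t$ are i.i.d.\ with $|\xi_t|<1/2$ and $E[\sign\xi_t]=0$. Memory-$m$ strategies can evolve $X$ into a fully efficient market if and only if $p$ is $3^m$-smooth.
\end{corollary}

\begin{proof}
If $p$ is $3^m$-smooth, take strategies that evolve $c$ into $[0]$, and let them round their inputs to the nearest integer. They evolve $X$ into $\xi$, which is fully efficient.

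Conversely, any evolved market has the form $Y_t=k_t+\xi_t$, where $k_t=G_t(\xi_{t-r},\ldots,\xi_{t-1})$ is an integer, $r$ is fixed, and the function $G_t$ depends only on $t\bmod p$. A strategy can read past values of $k$ and $\xi$ from $Y$ by rounding.

Consider the following strategy. On day $t$ it finds the first of $G_1,\ldots,G_p$ that gives the correct value of $k$ on each of the days $t-p,t-2p,\ldots,t-Np$. It outputs the sign of that function's prediction for day $t$. The true function always passes this test. A function that differs from it with positive probability passes with probability tending to $0$ as $N\to\infty$, since the test includes more and more independent trials. So the gain over $p$ days tends to $\sum_{t=1}^p\Pr[k_t\ne0]$.

If $Y$ is fully efficient, it follows that $Y=\xi$ almost surely. Then $Y$ has period $1$ while $X$ has period $p$, and Theorem~\ref{t-obstruction} applies.
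\end{proof}

We close the section with three comments. First, exact evolution has a strict memory hierarchy. By Bertrand's postulate there is a prime $\ell$ with $3^m<\ell\le3^{m+1}$. Lempel's word of length $\ell$ over $\{-1,0,1\}$, with $k=m+1$, is erased by a single memory-$(m+1)$ strategy. It is erased by no number of memory-$m$ strategies.

Second, suppose that each evolution subtracts the orders of $N$ memory-$m$ strategies acting simultaneously. Their sum is an arbitrary map into $\{-N,\ldots,N\}$. The reachability criterion of Theorem~\ref{t-main} then holds with $(2N+1)^m$ in place of $3^m$. Indeed, Claim~\ref{c-fibres} gives this bound, Claim~\ref{c-rewrite} is unchanged, and Claim~\ref{c-shorten} works over the alphabet $\{-N,\ldots,N\}$ with $b_t\in\{0,2N+1\}$. For example, memory-$1$ traders acting in pairs can erase every five-day integer cycle, whereas acting singly they can erase none.

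Third, strategies that erase a nonzero pattern are profitable as a group. For $e\in\{-1,0,1\}$ and real $v$ we have $\sign(ev)\ge|v|-|v-e|$. Summing over the evolutions shows that their gains, each counted over $p$ days, total at least $\sum_{t=1}^p|x_t|$.

\section{Memory-one strategies imitate high-memory ones}\label{s-approx}

The obstruction of Section~\ref{s-obstruction} concerns exact evolution. On a pattern $x$ of period $p$, memory-$1$ strategies can match any evolved pattern $T_fx$ on all but one day out of $p$: they can reach the pattern $y'$ in the proof of Theorem~\ref{t-main}, with $y=T_fx$ and $p'=p$. We now show that any randomness in the market lets them make the exceptional days arbitrarily rare.

\begin{theorem}\label{t-approx}
Let $X$ be a market that is not deterministic and has finitely many possible returns. Let $f$ be a strategy of any memory, and let $\varepsilon>0$. Memory-$1$ strategies can evolve $X$ into a market $Y$ such that
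\[
E\big|Y_t-(T_fX)_t\big|\le\varepsilon\qquad\text{for every }t.
\]
\end{theorem}

Informally, the strategies mark the days that follow a rare event. Starting from each mark they copy the history forward, one day at a time. They then erase the copies in the opposite order, leaving the order of $f$ behind. The first step is the following claim.

\begin{claim}\label{c-mark}
Let $w=w_1\cdots w_n$ be a word of residues, $H$ an even integer, and $K\ge0$. There is a sequence of memory-$1$ strategies that evolves every $x\in[-K,K]^{\Z}$ into $x+H\one_U$, where $U$ is the set of days whose previous $n$ residues form $w$.
\end{claim}

\begin{proof}
Let $U_0=\Z$, and let $U_i$ be the set of days whose previous $i$ residues form $w_1\cdots w_i$. Thus $t\in U_i$ exactly when $t-1\in U_{i-1}$ and $x_{t-1}$ has residue $w_i$. Put $H_n=H$, and choose even integers $H_{n-1},\ldots,H_1$ with $H_i>2(K+\sum_{j>i}|H_j|)$.

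Consider a sequence $x+\sum_{j=1}^n a_j\one_{U_j}$, where the $a_j$ are even, $|a_j|\le|H_j|$ for all $j$, and $a_j=H_j$ for $j<i$. The value on a day reveals its original residue. It also reveals, one after another, whether the day lies in $U_1,\ldots,U_{i-1}$: compare the value with $H_1/2$, subtract $H_1$ if it is larger, and continue. So $U_i$ is visible with memory $1$, by a rule that does not depend on $x$. By \eqref{e-two}, we can change $a_i$ by $\pm2$.

Starting from all $a_j=0$, move $a_1,\ldots,a_n$ to $H_1,\ldots,H_n$ in this order. Then return $a_{n-1},\ldots,a_1$ to $0$ in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-approx}]
We prove the statement for any integer-valued function $f$ of the last $M\ge1$ returns. Write $f_t=f(X_{t-M},\ldots,X_{t-1})$, so that the target is $X_t-f_t$. Let $K\ge1$ be an integer bounding $|X_t|$ and $|f_t|$.

\medskip\noindent\emph{Making the residues random.}
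Suppose the residues of $X$ are deterministic, with period $d$. Choose a day $u$ and a value $v$ with $0<\Pr[X_u=v]<1$. The set $V=u+d\Z$ consists of the days preceded by a certain word of $d$ residues. Use Claim~\ref{c-mark} to add an even $H>2K+1$ on $V$, and then add $1$ on the days that follow the value $v+H$. This gives
\[
X'_t=X_t+H\one_V(t)+\one[\,t-1\in V\text{ and }X_{t-1}=v\,].
\]
The residue of $X'_{u+1}$ is not constant.

The days of $V$ are those with $X'_t>K+1$. So the previous $d$ values of $X'$ reveal $t\bmod d$, and hence all the residues of $X$. Given these, each value of $X'$ reveals the corresponding value of $X$. Therefore $X'_t-(X_t-f_t)$ is an integer-valued function $f'$ of the last $\max(M,d)$ values of $X'$. Replacing $(X,f)$ by $(X',f')$ leaves the target unchanged. After updating $K$ and $M$, we may assume that the residues of $X$ are not deterministic.

\medskip\noindent\emph{Marking rare days.}
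Fix $\delta>0$. By periodicity and finite dependence, the residues along some arithmetic progression are i.i.d.\ and not constant. So for large $n$, any given word of $n$ residues precedes any given day with probability at most $\delta$. Fix such an $n$ and a word $w$ of length $n$ that precedes some day with positive probability. Call a day \emph{marked} if $w$ precedes it.

By periodicity and finite dependence again, there is $L$ such that any $L$ consecutive days contain a marked day with probability at least $1-\delta$. Use Claim~\ref{c-mark} to subtract $4K$ on the marked days. They will not be changed again.

\medskip\noindent\emph{Copying and erasing.}
An unmarked day $t$ has \emph{age} $j$ if the last marked day before it is $t-j$. Its \emph{history} is then $u_t=(X_{t-j},\ldots,X_{t-1})$. Assign distinct positive multiples $c(u)$ of $4K$ to all words $u$ of possible returns with $1\le|u|\le L$, giving larger numbers to shorter words. We run $2L$ phases:
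\begin{itemize}
\item For $j=1,\ldots,L$, raise each day $t$ of age $j$ by $c(u_t)$.
\item For $j=L,\ldots,1$, lower each day $t$ of age $j$ by $c(u_t)+f_t$ if $j\ge M$, and by $c(u_t)$ if $j<M$.
\end{itemize}
In each phase the days concerned move by one unit per evolution until they have moved the stated amount. That amount is a function of the history. So it suffices to check that, throughout a phase for age $j$, the value on day $t-1$ reveals whether $t$ has age $j$, and if so reveals $u_t$.

During such a phase, a marked day $t$ has value $X_t-4K\le-3K$. A day $t$ of age less than $j$ has value $X_t+c(u_t)$. Every other day has a value between $-2K$ and $K+\max_{|u|=j}c(u)$. These three kinds of values are disjoint, and the intervals $[c(u)-K,c(u)+K]$ are pairwise disjoint.

The value on day $t-1$ therefore shows whether that day is marked (as needed when $j=1$) or has age $j-1$ (as needed when $j\ge2$). If so, it also reveals $u=(X_{t-j},\ldots,X_{t-1})$. Day $t$ then has age $j$ unless it is itself marked. Since $w$ precedes day $t-j$, day $t$ is marked exactly when the word formed by $w$ followed by the residues of $u$ ends in $w$. This too is determined by $u$. So all phases can be carried out with memory $1$.

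\medskip\noindent\emph{The error.}
At the end, $Y_t=X_t-f_t$ on every day whose age is between $M$ and $L$. A day $t$ fails to have such an age only if $[t-M+1,t]$ contains a marked day or $[t-L,t-1]$ contains none. This has probability at most $(M+1)\delta$. On every day the error is at most $5K$. Since $K$ and $M$ do not depend on $\delta$, we may take $\delta\le\varepsilon/(5K(M+1))$.
\end{proof}

For an illustration, take HLV's parity pattern, which consists of $m+1$ independent uniform signs followed by their product. No memory-$m$ strategy has positive gain on it, while a memory-$(m+1)$ strategy has gain $1$. By Theorem~\ref{t-approx}, the combined order $X_t-Y_t$ of a sequence of memory-$1$ strategies can agree with that strategy on each day with probability at least $1-\varepsilon$.

The error cannot be removed in general. Take Lempel's word of length $5$ with $k=2$, and add independent uniform noise $\pm1/4$. One memory-$2$ strategy makes this market fully efficient, and by Corollary~\ref{c-efficient} no sequence of memory-$1$ strategies does.

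\section{Conclusion}\label{s-conclusion}

In the HLV model, price impact lets low-memory traders pass information to their successors. In a random market with finitely many possible returns, this is enough to imitate any strategy with arbitrarily small error. It is not always enough to remove a cycle exactly: each evolution forgets at most $m$ ternary digits, and a prime factor of the period has to be forgotten all at once.

Two questions remain open. Does the criterion for erasing a pattern stay the same if every strategy must have nonnegative gain? And are bubbles a necessary step on the way to efficiency? Our construction passes through returns of size $\Theta(K\lceil p/m\rceil)$, and we do not know whether returns bounded independently of $p$ would suffice.

\section*{References}
\begin{description}
\item Bennett, C., 1973, ``Logical Reversibility of Computation'', \textit{IBM Journal of Research and Development} 17, 525--532.

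\item Castillo-Ramirez, A. and M. Gadouleau, 2016, ``Cellular Automata and Finite Groups'', arXiv:1610.00532.

\item Ciamberlini, C. and A. Marengoni, 1937, ``Su una interessante curiosit\`a numerica'', \textit{Periodico di Matematiche} 17, 25--30.

\item Fama, E., 1970, ``Efficient Capital Markets: A Review of Theory and Empirical Work'', \textit{Journal of Finance} 25, 383--417.

\item Farmer, D., 2002, ``Market Force, Ecology and Evolution'', \textit{Industrial and Corporate Change} 11, 895--953.

\item Hasanhodzic, J., Lo, A. and E. Viola, 2009, ``A Computational View of Market Efficiency'', arXiv:0908.4580. Published in \textit{Quantitative Finance} 11 (2011), 1043--1050.

\item Hedlund, G., 1969, ``Endomorphisms and Automorphisms of the Shift Dynamical System'', \textit{Mathematical Systems Theory} 3, 320--375.

\item Knuth, D., 1998, \textit{The Art of Computer Programming, Volume 3: Sorting and Searching}, 2nd edition. Reading, MA: Addison-Wesley.

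\item Krieger, W., 1982, ``On the Subsystems of Topological Markov Chains'', \textit{Ergodic Theory and Dynamical Systems} 2, 195--202.

\item Lempel, A., 1971, ``$m$-ary Closed Sequences'', \textit{Journal of Combinatorial Theory, Series A} 10, 253--258.

\item Maymin, P., 2011, ``Markets Are Efficient if and only if P = NP'', \textit{Algorithmic Finance} 1, 1--11.

\item Salo, V., 2012, ``A Characterization of Cellular Automata Generated by Idempotents on the Full Shift'', arXiv:1206.0585.

\item Samuelson, P., 1965, ``Proof that Properly Anticipated Prices Fluctuate Randomly'', \textit{Industrial Management Review} 6, 41--49.

\item Weinberger, E., 2026, ``Pragmatic Information, Computation, and the Efficient Market Hypothesis'', arXiv:2608.28803.
\end{description}

\end{document}
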